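# The Value of Averaging in Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits on a graph in which an action is a group of nodes, and the learner collects and noisily observes the group's *average reward*. Such actions were introduced to lower the sensing cost while preserving the regret of single-node actions. We determine their minimax regret, up to polylogarithmic factors, on every connected weighted graph. The result holds for every horizon, every level of receiver and sensor noise, and every $\ell_p$ notion of graph smoothness, including Laplacian smoothness and total variation. It shows that averaging can lower the regret itself: from linear to about $\sqrt T$ on expanders with weak noise, and from $T^{3/4}$ to polylogarithmic on a densely sampled path with noisy sensors. Our algorithm, CheapSketch, uses only unweighted averages. Its worst-case sensing cost is optimal within a constant factor, given polylogarithmic slack in the regret.

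## 1. Introduction

A sensor network can often report the mean reading of many sensors for less energy than the reading of one. Hanawal, Saligrama, Valko and Munos (2015) modelled this as *cheap bandits*. The rewards form a smooth signal on a graph, an action averages a group of nodes, and larger groups cost less. Their algorithm keeps the order of regret known for single-node actions and saves a quarter of the cost.

They also asked whether the larger action set permits a smaller regret. They showed that it does not on disjoint cliques with unit noise. For other graphs and noise levels the question remained open.

There are two reasons to expect a gain. An average suppresses the independent errors of the sensors in it. An average over scattered locations also tests all of them at once, as in group testing. Both effects have limits. Averaging dilutes a narrow peak, so that it can disappear in the noise of the receiver. The unknown rewards of the other nodes in the group also mask the peak, even when there is no noise at all.

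We show that these effects account for the whole problem. The graph enters through one family of numbers: the height attainable by $k$ disjoint smooth bumps that each occupy at most $m$ nodes. The minimax regret is an explicit function of these heights. The same heights give the least sensing cost compatible with a regret budget.

## 2. Related Work

Spectral bandits (Valko et al., 2014; Kocák et al., 2020) use node actions and attain regret $\tilde O(\sqrt{dT})$, where $d$ is an effective dimension. The matching lower bounds hold on specially constructed graphs. Ma and Scarlett (2026) give a general lower bound for kernel bandits, also for point queries. Zhang et al. (2022) bound a simple regret for aggregated feedback under a Gaussian process prior. Compressive measurements have been used for sparse linear bandits (Carpentier and Munos, 2012) and to locate clustered or sparse activations (Krishnamurthy et al., 2013; Ma et al., 2017). On Euclidean domains, random linear measurements are known to beat point evaluations for uniform approximation (Mathé, 1991; Heinrich, 1992).

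The closest work is that of Hanawal et al. (2015). Their CheapUCB has regret $\tilde O(d\sqrt T)$ and cost at most $3T/4$, under an eigengap or a local smoothness assumption. The survey of Valko (2026) still reports this guarantee for the setting.

We borrow several tools. Our measurement step is CountSketch (Charikar et al., 2002), and the outer loop is successive elimination (Even-Dar et al., 2006). Hiding a spike in a Gaussian background is familiar from sparse recovery (Price and Woodruff, 2013). Turning a construction for each metric into one random construction follows Alon et al. (1995) and Räcke (2008). Extracting disjointly supported functions from an embedding is in the spirit of Lee et al. (2014).

Our main contribution is the characterization of the minimax regret of group actions on every graph (Proposition 1 and Theorem 2). To our knowledge, it is the first such result. The main new tool is Proposition 2, a local smoothness theorem that needs no eigengap and no degree bound.

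## 3. Problem Setup

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes and edge weights $w_{xy}>0$. The horizon is $T$, and
$$\Lambda=\lceil\log_2(2NT)\rceil .$$
We write $x\wedge y=\min\{x,y\}$. The letter $C$ denotes a universal constant whose value may change.

### 3.1 Reward function

Fix $p\in[1,\infty)$ and $c>0$. The unknown reward $f$ belongs to
$$\mathcal F=\{f\in[-1,1]^V:\mathcal E(f)\le c^p\},\qquad \mathcal E(f)=\sum_{\{x,y\}\in E}w_{xy}|f_x-f_y|^p .$$
The case $p=1$ is total variation, and large $p$ approaches a Lipschitz condition. For $p=2$ we have $\mathcal E(f)=f'Lf$, where $L$ is the Laplacian. Hanawal et al. add a ridge term $\lambda\|f\|_2^2$. Their class lies inside $\mathcal F$, and for $\lambda\le c^2/(2N)$ the two agree up to a factor $\sqrt2$ in $c$.

### 3.2 Probes

A *probe* is a probability vector $s$ on $V$. A *group probe* is uniform on a nonempty subset, and a *node probe* is a point mass. Our lower bounds allow all probes, while our algorithm uses group probes. Unlike those of CheapUCB, our groups need not be neighborhoods of a node.

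### 3.3 Cost of probes

A probe costs $\|s\|_2^2$, so a group of $m$ nodes costs $1/m$. Within a factor $1-1/N$, this is the normalized cost in Equation (2) of Hanawal et al.

### 3.4 Learning setting and performance metrics

In round $t$ the learner chooses $s_t$, possibly at random, and observes
$$r_t=s_t'f+v_t\zeta_t,\qquad v_t^2=\sigma^2+\tau^2\|s_t\|_2^2,$$
where the $\zeta_t$ are independent standard Gaussians. Here $\sigma\ge0$ is the noise level of the receiver and $\tau\ge0$ is that of each sensor. The original model has $\tau=0$. The learner knows $G,p,c,\sigma,\tau$ and $T$. Regret and cost are
$$R_T=\sum_{t\le T}\big(\max_xf_x-s_t'f\big),\qquad C_T=\sum_{t\le T}\|s_t\|_2^2 .$$
We call $\max_x f_x-s'f$ the *gap* of $s$. Let $\mathcal R_{\rm all}\le\mathcal R_{\rm group}\le\mathcal R_{\rm node}$ be the infimum of $\sup_{f\in\mathcal F}\mathbb ER_T$ over policies that use the respective probes.

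## 4. Node Actions: The Baseline

**Definition 1 (Bump heights).** A *bump* is a function $h:V\to[0,1]$ with maximum $1$. For $1\le k\le N$ and $1\le m\le N-1$, let $a(k,m)$ be the largest $a$ for which there are $k$ bumps with disjoint supports, each support having at most $m$ nodes, such that
$$\mathcal E(ah_j)\le c^p\qquad(j=1,\dots,k).$$
Put $a_k=a(k,N-1)$. A bar denotes truncation at one: $\bar a=a\wedge1$.

These numbers are positive and finite. They are nonincreasing in $k$ and nondecreasing in $m$. Shifting and rescaling a nonconstant $f\in\mathcal F$ to a bump shows that $\max f-\min f\le a_1$. Hence every gap is at most $2\bar a_1$.

**Theorem 1.** *Let*
$$\Phi_{\rm node}=\max_k\ \min\Big\{\bar a_kT,\ \sqrt{kT(\sigma^2+\tau^2)}+k\bar a_k\Big\}.$$
*Then $\Phi_{\rm node}/C\le\mathcal R_{\rm node}\le C\Lambda^3\Phi_{\rm node}$.*

This is the regret of a $k$-armed bandit, where $k\bar a_k$ is the price of trying each arm once. We use it for comparison, and prove it along with the main result.

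## 5. Group Actions: The Minimax Regret

With $a=a(k,m)$ inside the maximum, define
$$\boxed{\ \Phi=\max_{k,m}\ \min\Big\{\bar aT,\ \ \sqrt{kT\big(\sigma^2+\tfrac{\tau^2}{m}\big)}\ +\ k\sigma\ +\ \Big(k\wedge ak^{-1/p}\sqrt{k(k\wedge T)}\Big)\Big\}.\ }\tag{1}$$
The three summands are due to noise, dilution and masking. Compared with Theorem 1, the sensor variance is divided by the size of a bump. The price of trying every arm is replaced by the last two summands, which can be far smaller. Note that $\bar a_1\le\Phi\le\bar a_1T$, where the first inequality comes from $k=1$.

For $0<\varepsilon\le\bar a_1$, let $m(\varepsilon)$ be the smallest support size of a bump $h$ with $\mathcal E(\varepsilon h)\le c^p$.

### 5.1 Lower bound

**Proposition 1.** *(i) $\mathcal R_{\rm all}\ge\Phi/(C\log(2N))$.*

*(ii) Let $0<\varepsilon\le\bar a_1$. A policy with $\sup_{\mathcal F}\mathbb ER_T\le\varepsilon T/2$ has $\sup_{\mathcal F}\mathbb EC_T\ge T/(4m(\varepsilon))$.*

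The proof, in Section 8, hides the sign of one bump. For the masking term, all the bumps also receive small random amplitudes.

### 5.2 Local smoothness

To match this bound, we represent the nodes by disjoint groups. We then pair the groups so that the differences within pairs are small in $\ell_p$.

**Definition 2 (Design).** Let $\emptyset\ne U\subseteq V$ and $0<\eta\le\bar a_1$. A *design* for $(U,\eta)$ consists of the following.

1. A set of *centers* $Z\subseteq U$ and a map $z:U\to Z$ that fixes $Z$. Each center $x$ has a bump $h_x$ with $\mathcal E(\eta h_x)\le c^p$. These bumps have disjoint supports.
2. A *group* $B_x\subseteq\operatorname{supp}h_x$ for each center. Its size is the largest power of two not exceeding $|\operatorname{supp}h_x|$. Centers with equal group sizes form a *class*.
3. A rooted tree on each class, whose edges are divided into at most $4\Lambda$ matchings. Every path to the root uses each matching at most once. Tree edges need not be edges of $G$.
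4. For each matching $M$, with $q$ pairs, a number $0<\beta_M\le4a_qq^{-1/p}$.

There are at most $\Lambda$ classes, and hence at most $4\Lambda^2$ matchings. Write $F_x$ for the average of $f$ over $B_x$.

**Proposition 2.** *For every $(U,\eta)$ there is a distribution over designs, not depending on $f$, with the following property. For each $f\in\mathcal F$ there is a function $\Psi\ge0$ of the design with $\mathbb E\Psi\le9$ and*
$$|f_x-f_{z(x)}|\le2\Lambda\eta\Psi^{1/p}\quad(x\in U),\qquad |F_x-f_x|\le\eta\Psi^{1/p}\quad(x\in Z),\tag{2}$$
$$\sum_M\frac{1}{|M|\,\beta_M^p}\sum_{(x,y)\in M}|F_x-F_y|^p\le4\Lambda^2\Psi .\tag{3}$$

The proof is in Section 9. Each group comes with a bump, and this lets us charge the probes spent on the groups to the lower bound.

### 5.3 Algorithm: CheapSketch

The basic step estimates all reward differences in $U$. It may use far fewer probes than there are groups. Let $\bar p=p\wedge2$, and let
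$$\nu(b,m)=1+\big\lfloor320\Lambda\,(b^2\sigma^2+b\tau^2/m)/\eta^2\big\rfloor .$$

**Procedure Survey$(U,\eta)$**

1. Draw a design from Proposition 2. If $|Z|=1$, return $0$ for every $x\in U$ without probing.
2. In each class, with group size $m$, probe the group of the root $\nu(1,m)$ times. The sample mean is $\hat F_{\rm root}$.
3. For each matching $M$, with $q$ pairs and group size $m$, put
$$b_M=1+\Big\lfloor\min\Big\{q-1,\ \frac\eta\sigma,\ \frac{(\eta/\beta_M)^{\bar p}}{40000\Lambda^2}\Big\}\Big\rfloor\qquad(\eta/0=\infty).$$
   - Order the pairs at random and cut the list into buckets of $b_M$ pairs. The last bucket may be smaller.
   - Give each pair $(x,y)$ an independent uniform sign $\xi_{xy}$.
   - For each bucket $I$, form sets $S^+$ and $S^-$. A pair with sign $+1$ puts $B_x$ in $S^+$ and $B_y$ in $S^-$. A pair with sign $-1$ does the reverse.
   - Probe each of the two sets $\nu(b_M,m)$ times, obtaining means $\bar r^\pm$. For $(x,y)\in I$, estimate $F_x-F_y$ by $\xi_{xy}|I|(\bar r^+-\bar r^-)$.
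4. Sum the estimates along the trees to obtain $\hat F_x$ for every center. Return $\hat F_{z(x)}-\hat F_{z(x_0)}$ for each $x\in U$, where $x_0$ is the first node of $U$ in a fixed order.

**Algorithm CheapSketch$(\varepsilon)$**, for $\bar a_1/T\le\varepsilon\le\bar a_1$

1. Set $U_0=V$ and $J=\lfloor\log_2(\bar a_1/\varepsilon)\rfloor$.
2. For $j=0,\dots,J$, put $\eta_j=2^{J-j}\varepsilon$ and $\gamma_j=900\Lambda\eta_j$. Run Survey$(U_j,\eta_j)$ independently $16\Lambda+1$ times. Let $Y_x$ be the median output for $x$, and set
$$U_{j+1}=\{x\in U_j:Y_x\ge\max_{y\in U_j}Y_y-2\gamma_j\}.$$
3. Pick $x\in U_{J+1}$, draw a design for $(\{x\},\varepsilon)$, and probe $B_x$ in all remaining rounds.

The algorithm stops as soon as it has made $T$ probes.

**Theorem 2.** *For every $f\in\mathcal F$, CheapSketch$(\varepsilon)$ satisfies*
$$\mathbb ER_T\le C\Lambda^7\Phi+C\Lambda\varepsilon T,\qquad C_T\le\frac{2T}{m(\varepsilon)} .$$
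*Consequently, for all $G,p,c,\sigma,\tau$ and $T$,*
$$\frac{\Phi}{C\log(2N)}\ \le\ \mathcal R_{\rm all}\ \le\ \mathcal R_{\rm group}\ \le\ C\Lambda^7\Phi .$$

The last inequality uses $\varepsilon=\bar a_1/T$, so the algorithm does not need to know $\Phi$.

**Remark 1.** If $\sigma\ge\max\{\tau,\bar a_1\}$, then $\Phi\ge\Phi_{\rm node}/\sqrt2$. So when receiver noise dominates, averaging gains at most logarithmic factors on every graph. At the other extreme, let $\sigma=\tau=0$ and $p\le2$. Then $\Phi\le a_1T^{1-1/p}$, and no dimension appears.

Theorem 2 and Proposition 1(ii) also solve the problem of minimizing cost under a regret constraint.

**Corollary 1.** *Let $\Phi\le R\le\bar a_1T$. CheapSketch$(R/T)$ has regret at most $C\Lambda^7R$ and cost at most $2T/m(R/T)$. Every policy with worst-case regret at most $R/2$ has worst-case cost at least one eighth of this bound.*

**Remark 2.** Let $p=2$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$. On the span of $k$ optimal bumps, the Rayleigh quotient is at most $2c^2/a_k^2$. Thus $a_k\le c\sqrt{2/\lambda_k}$, and for $1\le d<N$,
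$$\Phi\le2\Phi_{\rm node}\le2\max\Big\{\sqrt{dT(\sigma^2+\tau^2)}+d,\ cT\sqrt{2/\lambda_{d+1}}\Big\}.$$
For fixed $c,\sigma,\tau$, this is $\tilde O(\sqrt{dT})$ when $d\le T$ and $\lambda_{d+1}\gtrsim T/(d\log T)$. The corollary therefore covers the $\sqrt{dT}$ regret target that Hanawal et al. left open.

### 5.4 Computational complexity

The distribution in Proposition 2 is constructed explicitly. It takes $N^6$ projections onto a convex set, together with greedy steps and one-dimensional searches. We have not optimized this computation or analyzed it in finite precision.

## 6. Examples

### 6.1 A path of noisy sensors

Take the path with unit weights, $p=2$ and $c^2=1/N$. This discretizes a Sobolev ball on the unit interval. Let $\sigma=0$, $\tau=1$ and $T\le N^2$.

A bump on at most $m<N$ nodes has energy at least $1/m$, and a triangular bump matches this up to a constant. Hence $a(k,m)\asymp\sqrt{(m\wedge N/k)/N}$. Maximizing (1) gives $m\asymp N^{2/3}T^{-1/3}$ and $k\asymp N/m$, so
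$$\Phi\asymp1+T^{5/6}N^{-1/6},\qquad\Phi_{\rm node}\asymp T^{3/4}.$$
For $N=T$, groups achieve regret $\tilde O(T^{2/3})$ at cost $O(T^{2/3})$. Node actions have regret $\Omega(T^{3/4})$ at cost $T$. For $N=T^5$, the regret with groups is polylogarithmic.

### 6.2 Expanders

Take unit weights, bounded degrees, $\lambda_2$ bounded below, $p=2$ and $c=1$. Indicators of single nodes, together with $a_1\le\sqrt{2/\lambda_2}$, give $a(k,m)\asymp1$. In the original noise model $\tau=0$, and for $T\le N$,
$$\Phi\asymp\min\{T,\ N\sigma+\sqrt T\},\qquad\Phi_{\rm node}\asymp T .$$
Node actions have linear regret however weak the noise is. Groups reach $\tilde O(\sqrt T)$ once $\sigma\le\sqrt T/N$.

## 7. Conclusion

The heights of disjoint bumps determine the regret and the sensing cost of averaged actions on every graph. Averaging can reduce both by polynomial factors, and unequal weights give at most a polylogarithmic further gain in regret. It remains open to find the exact logarithmic factors, and to characterize the regret when every group must be connected.

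## 8. Proof of Proposition 1

Fix a policy, a pair $(k,m)$, and bumps $h_1,\dots,h_k$ attaining $a=a(k,m)$. Put $\mu_{tj}=s_t'h_j\ge0$. Disjointness and the Cauchy–Schwarz inequality give
$$\sum_j\mu_{tj}\le1,\qquad\sum_j\mu_{tj}^2\le1\wedge m\|s_t\|_2^2.\tag{4}$$
Since $\min\{A,x+y+z\}\le(A\wedge x)+(A\wedge y)+(A\wedge z)$, we may treat the three summands of (1) separately.

**Lemma 1.** *Fix $j$, $\varepsilon>0$ and $1\le T_0\le T$. Let $g$ be a random function, drawn independently before play. Suppose that with probability at least $7/8$,*
$$\|g\|_\infty\le\varepsilon/16\quad\text{and}\quad g\pm\varepsilon h_j\in\mathcal F.$$
*Let $P_0$ and $P_\pm$ be the laws of $(s_1,\dots,s_{T_0})$ under the rewards $g$ and $g\pm\varepsilon h_j$. If both total variation distances $\mathrm{TV}(P_0,P_\pm)$ are at most $1/4$, then $\sup_{\mathcal F}\mathbb ER_T\ge\varepsilon T_0/32$.*

*Proof.* Call $g$ good if it satisfies the displayed conditions. The bump $h_j$ takes both values $0$ and $1$. So for good $g$, the gap of $s_t$ is at least $\varepsilon(1-\mu_{tj})-\varepsilon/8$ under the plus sign, and at least $\varepsilon\mu_{tj}-\varepsilon/8$ under the minus sign.

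Let $A=\{\sum_{t\le T_0}\mu_{tj}\le T_0/2\}$. For good $g$, the regret is at least $3\varepsilon T_0/8$ on $A$ under the plus sign, and on $A^c$ under the minus sign. We have $P_+(A)+P_-(A^c)\ge1/2$. Excluding bad $g$ lowers this sum by at most $1/4$. Hence $2\sup_{\mathcal F}\mathbb ER_T\ge3\varepsilon T_0/32$. ∎

The first $T_0$ probes depend only on the policy's random seed and the first $T_0-1$ observations.

### 8.1 Noise and dilution

Take $g=0$ and $\varepsilon\le\bar a$. Define
$$\iota_{tj}=1\wedge\frac{\varepsilon^2\mu_{tj}^2}{v_t^2}\quad(0/0=0),\qquad I_j=\mathbb E_0\sum_{t<T_0}\iota_{tj}.$$
Let $Q$ be the law under an auxiliary environment. Its mean observation is $\pm\varepsilon\mu_{tj}$ when $\varepsilon\mu_{tj}\le v_t$, and zero otherwise. The chain rule and Pinsker's inequality give $\mathrm{TV}(P_0,Q)\le\sqrt{I_j}/2$.

We can couple $Q$ and $P_\pm$ to agree unless $\varepsilon\mu_{tj}>v_t$ for some $t<T_0$. That event has $P_0$-probability at most $I_j$, and so $Q$-probability at most $I_j+\sqrt{I_j}/2$. Therefore
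$$\mathrm{TV}(P_0,P_\pm)\le I_j+\sqrt{I_j},$$
and Lemma 1 applies to some $j$ whenever $\sum_jI_j\le k/25$.

By (4) and $1\wedge x^2\le x$,
$$\sum_j\iota_{tj}\le\min\Big\{\frac{\varepsilon^2}{\sigma^2+\tau^2/m},\ \frac\varepsilon\sigma\Big\}.$$
Take $T_0=T$ and either
$$\varepsilon=\bar a\wedge\tfrac15\sqrt{k(\sigma^2+\tau^2/m)/T}\qquad\text{or}\qquad\varepsilon=\bar a\wedge\frac{k\sigma}{25T}.$$
These choices give the first two summands of (1), each truncated at $\bar aT$, up to a constant. A summand equal to zero needs no proof.

For node probes, take $m=N-1$. At most one $\mu_{tj}$ is nonzero in each round, so $\sum_j\iota_{tj}\le1\wedge\varepsilon^2/(\sigma^2+\tau^2)$. First use $T_0=T$ with $\varepsilon=\bar a_k\wedge\frac15\sqrt{k(\sigma^2+\tau^2)/T}$. Then use $T_0=T\wedge\lceil k/25\rceil$ with $\varepsilon=\bar a_k$. This proves the lower bound in Theorem 1.

### 8.2 Masking

Put
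$$\alpha=ak^{-1/p},\qquad\varepsilon=\tfrac12\min\Big\{\bar a,\ \alpha\sqrt{\tfrac{k}{k\wedge T}}\Big\},\qquad\kappa=\frac{\varepsilon\wedge\alpha}{16\sqrt{2\ln(16k)}} .$$
Let $g=\sum_j\theta_jh_j$ with $\theta\sim N(0,\kappa^2I_k)$. With probability at least $7/8$ we have $\|\theta\|_\infty\le(\varepsilon\wedge\alpha)/16$. An edge meets at most two supports, so on this event
$$\mathcal E(g)\le2^{p-1}\sum_j|\theta_j|^p(c/a)^p\le(c/8)^p .$$
Also $\mathcal E(\varepsilon h_j)\le(c/2)^p$. Since $\mathcal E^{1/p}$ is a seminorm and $\varepsilon\le1/2$, the function $g$ is good for every $j$.

Reveal the seed and all the $\zeta_t$. The observations are then equivalent to exact measurements $\mu_t'\vartheta$, where $\vartheta\in\mathbb R^k$ is the vector of bump coefficients. Let $e_t$ be the normalized component of $\mu_t$ orthogonal to $\mu_1,\dots,\mu_{t-1}$, or zero if that component vanishes.

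The only new information in round $t$ is $e_t'\vartheta$. Suppose $e_t\ne0$. By isotropy, its conditional law given the past is $N(0,\kappa^2)$ under $g$, and $N(\pm\varepsilon e_{tj},\kappa^2)$ under $g\pm\varepsilon h_j$. Thus
$$\mathrm{KL}(P_0\|P_\pm)\le\frac{\varepsilon^2}{2\kappa^2}\,\mathbb E_0\sum_{t<T_0}e_{tj}^2 .$$
For some $j$, the right side is at most $(T_0-1)\varepsilon^2/(2k\kappa^2)$. This is at most $1/8$ when $T_0=T\wedge\lceil k\kappa^2/(4\varepsilon^2)\rceil$, so Pinsker's inequality lets us apply Lemma 1.

Our choice of $\varepsilon$ ensures $k\alpha^2/\varepsilon^2\ge k\wedge T$. Hence $T_0\ge(k\wedge T)/(C\ln(16k))$. Finally, since $\alpha\sqrt{k(k\wedge T)}\le ak$,
$$2\varepsilon(k\wedge T)=\min\big\{\bar aT,\ k,\ \alpha\sqrt{k(k\wedge T)}\big\}.$$
This gives the third summand and proves (i).

### 8.3 Cost

Let $h$ attain $m(\varepsilon)$, and take $f=\varepsilon h$. The regret bound forces $\mathbb E\sum_ts_t'h\ge T/2$. By Jensen's inequality, $\mathbb E\sum_t(s_t'h)^2\ge T/4$. Since $(s_t'h)^2\le m(\varepsilon)\|s_t\|_2^2$, part (ii) follows. ∎

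## 9. Proof of Proposition 2

Call a pseudometric $D$ on $V$ *admissible* if $\sum_{\{x,y\}\in E}w_{xy}D(x,y)^p\le c^p$. For $f\in\mathcal F$, the pseudometric $|f_x-f_y|$ is admissible. We first build a design adapted to one admissible metric $D$. We then mix such designs.

### 9.1 Tents

For $\delta\ge0$, let $g_{x,\delta}=(\delta-D(x,\cdot))_+$. A family $(x_i,\delta_i)$ with distinct nodes is *separated* if $D(x_i,x_j)\ge\delta_i+\delta_j$ for $i\ne j$.

**Lemma 2.** *(a) The tents of a separated family have disjoint supports, and $\sum_i\mathcal E(g_{x_i,\delta_i})\le c^p$.*

*(b) Among any $2q$ distinct nodes, two are at distance at most $2a_qq^{-1/p}$.*

*Proof.* (a) Disjointness follows from the triangle inequality. Write $g_i$ for the tents. We claim that $\sum_i|g_i(y)-g_i(y')|\le D(y,y')$ for all $y,y'$. If at most one support meets $\{y,y'\}$, this holds because tents are 1-Lipschitz. If $y$ and $y'$ lie in different supports $i$ and $j$, the sum is
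$$\delta_i+\delta_j-D(x_i,y)-D(x_j,y')\le D(y,y').$$
It follows that $\sum_i|g_i(y)-g_i(y')|^p\le D(y,y')^p$. Multiply by the weights and sum over the edges.

(b) Let $2\delta$ be the least distance among the nodes. By (a), at least $q$ of their tents of radius $\delta$ have energy at most $c^p/q$. Each of these, divided by $\delta$, is a bump that vanishes at the other chosen nodes. Thus $a_q\ge\delta q^{1/p}$. ∎

### 9.2 A design for one metric

**Centers and groups.** Let $h_{x,\delta}=g_{x,\delta}/\delta$ for $\delta>0$, and let $h_{x,0}$ be the indicator of $x$. This bump is continuous in $\delta\ge0$, and tends to the constant $1$ as $\delta\to\infty$. So we can define
$$\rho_x=\min\{\delta\ge0:\mathcal E(\eta h_{x,\delta})\le c^p\}.$$
By minimality and continuity, $\mathcal E(g_{x,\delta})\ge(c\delta/\eta)^p$ for $0\le\delta\le\rho_x$. Lemma 2(a) therefore gives
$$\sum_i\delta_i^p\le\eta^p\quad\text{for every separated family with }\delta_i\le\rho_{x_i}.\tag{5}$$

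Scan $U$ in nondecreasing order of $\rho_x$. Accept $x$ as a center if $D(x,y)\ge\rho_x+\rho_y$ for all centers $y$ accepted earlier. For each center, set $h_x=h_{x,\rho_x}$ and choose $B_x$ as in Definition 2. The supports are disjoint, including when some radii are zero. Every node of $B_x$ is within distance $\rho_x$ of $x$. By (5) and the scanning rule,
$$\sum_{x\in Z}\rho_x^p\le\eta^p,\qquad D(x,Z)<2\rho_x\quad(x\in U\setminus Z).\tag{6}$$

**The map $z$.** List $U\setminus Z$ as $y_1,y_2,\dots$ by farthest-point traversal (Gonzalez, 1985). That is, $y_i$ maximizes the distance to $Z\cup\{y_1,\dots,y_{i-1}\}$. Call this distance $\omega_i$. It is nonincreasing in $i$.

The nodes $y_1,\dots,y_i$, with common radius $\omega_i/2$, form a separated family. For $l\le i$, (6) gives $\omega_i\le\omega_l\le D(y_l,Z)<2\rho_{y_l}$. So (5) yields
$$\omega_i\le2\eta\,i^{-1/p}.$$
For $2^l\le i<2^{l+1}$, let $\pi(y_i)$ be a nearest node to $y_i$ in $Z\cup\{y_1,\dots,y_{2^l-1}\}$. Its distance from $y_i$ is at most $\omega_{2^l}$. There are at most $\Lambda$ such dyadic blocks, so
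$$\sum_{x\in U\setminus Z}D(x,\pi(x))^p\le\Lambda(2\eta)^p.\tag{7}$$
Iterating $\pi$ leads from $x$ to a center in at most $\Lambda$ steps. This center is $z(x)$.

**Matchings.** Start with $W$ equal to a class. While $|W|\ge2$, put $q=\lfloor(|W|+2)/4\rfloor$. Form a matching $M$ by choosing a closest pair of unmatched nodes of $W$, $q$ times in succession.

Before each choice, at least $|W|-2(q-1)\ge2q$ nodes are unmatched. By Lemma 2(b), every chosen pair is at distance at most $2a_qq^{-1/p}$. Let $\beta_M$ be twice the largest of these distances.

In each pair, make one node the parent of the other, and delete the child from $W$. Since $q\ge|W|/5$, a single root remains after at most $\log_{5/4}N\le4\Lambda$ rounds. This completes the design.

For $(x,y)\in M$, $x'\in B_x$ and $y'\in B_y$, separation of the centers gives
$$D(x',y')\le\rho_x+D(x,y)+\rho_y\le2D(x,y)\le\beta_M.\tag{8}$$

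**A linear certificate.** For a vector $u$ indexed by unordered pairs of nodes, with $u_{xx}=0$, define
$$\ell(u)=\frac{\sum_{x\in U\setminus Z}u_{x\pi(x)}}{\Lambda(2\eta)^p}+\frac{\sum_{x\in Z}\operatorname{avg}_{y\in B_x}u_{xy}}{\eta^p}+\frac1{4\Lambda^2}\sum_M\frac{\sum_{(x,y)\in M}\operatorname{avg}_{x'\in B_x,\,y'\in B_y}u_{x'y'}}{|M|\,\beta_M^p}.$$
This functional is linear, with nonnegative coefficients. By (6)–(8), $\ell(D^p)\le3$.

Put $u^f_{xy}=|f_x-f_y|^p$ and $\Psi=\ell(u^f)$. Hölder's inequality along the path from $x$ to $z(x)$ gives
$$|f_x-f_{z(x)}|\le\Lambda^{1-1/p}\big(\Lambda(2\eta)^p\Psi\big)^{1/p}=2\Lambda\eta\Psi^{1/p}.$$
Jensen's inequality, applied to the second and third terms of $\ell$, gives the rest of (2) and (3). It remains to arrange that $\mathbb E\Psi\le9$.

### 9.3 Mixing the designs

Let $\mathcal K=\{D^p:D\text{ admissible}\}$. This set is convex by Minkowski's inequality, and compact because $G$ is connected. It contains every $u^f$.

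Let $u^*_{xy}=\max_{u\in\mathcal K}u_{xy}>0$. Choose one maximizer for each of the $\binom N2$ pairs, and let $\bar u\in\mathcal K$ be their average. Then $\bar u_{xy}\ge u^*_{xy}/\binom N2$. In the coordinates $u_{xy}/u^*_{xy}$, the set $\mathcal K$ has Euclidean diameter at most $N$.

We use the standard guarantee for projected online gradient ascent (Zinkevich, 2003). Consider a compact convex set of diameter at most $A$, and any $n$ linear gains with gradient norms at most $H$. With step size $A/(H\sqrt n)$, the total gain of the iterates is within $AH\sqrt n$ of that of any fixed point. Each gain may depend on the current iterate.

Run this method on $\mathcal K$, in the normalized coordinates, for $n=N^6$ steps. At the iterate $u_i$, build the design for the admissible metric $((u_i+\bar u)/2)^{1/p}$, and use its functional $\ell_i$ as the gain.

Since $\ell_i((u_i+\bar u)/2)\le3$, both $\ell_i(u_i)$ and $\ell_i(\bar u)$ are at most $6$. The second bound shows that the gradient has $\ell_1$ norm at most $6\binom N2\le3N^2$. Hence, for every $u\in\mathcal K$,
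$$\frac1n\sum_{i\le n}\ell_i(u)\le6+\frac{3N^3}{\sqrt n}=9.$$
Drawing one of these $n$ designs uniformly, together with its functional, proves the proposition. ∎

## 10. Analysis of CheapSketch

For $0<\eta\le\bar a_1$, define
$$n(\eta)=\max_{(k,m):\,a(k,m)\ge\eta}\ k\left[\frac{\sigma^2+\tau^2/m}{\eta^2}+\frac\sigma\eta+\Big(1\wedge\frac{a(k,m)^2k^{-2/p}}{\eta^2}\Big)\right].$$
The pair $(1,N-1)$ shows that $n(\eta)\ge1$.

**Lemma 3.** *(a) $\eta\,(T\wedge n(\eta))\le\Phi$.*

*(b) If $a_q\ge\eta$, then $q\min\{1,(a_qq^{-1/p}/\eta)^{\bar p}\}\le2n(\eta)$.*

*Proof.* (a) Take the maximizing pair, and put $\alpha=ak^{-1/p}$. We have $\eta T\le\bar aT$. Now truncate the three summands of $n(\eta)$ at $T$ separately, multiply by $\eta$, and use $x\wedge y\le\sqrt{xy}$. The first gives at most $\sqrt{kT(\sigma^2+\tau^2/m)}$. The second gives at most $k\sigma$. As $\eta\le1$, the third gives
$$\eta\min\{k\wedge T,\ k\alpha^2/\eta^2\}\le k\wedge\alpha\sqrt{k(k\wedge T)}.$$

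(b) For $p\ge2$ this is immediate from the definition. For $p<2$, the left side is $x=q\wedge(a_q/\eta)^p\ge1$. With $k=\lfloor x\rfloor$ we have $a_kk^{-1/p}\ge a_qk^{-1/p}\ge\eta$. Hence $n(\eta)\ge k\ge x/2$. ∎

**Lemma 4.** *Survey$(U,\eta)$ always uses at most $C\Lambda^4n(\eta)$ probes.*

*Proof.* We may assume $|Z|\ge2$, so each support has at most $N-1$ nodes. A class with $k$ groups of size $m$ then shows that $a(k,(2m)\wedge(N-1))\ge\eta$. Therefore
$$k\Big[\frac{\sigma^2+\tau^2/m}{\eta^2}+\frac\sigma\eta\Big]\le2n(\eta),\qquad a_q\ge\eta\quad(q\le k).\tag{9}$$
In particular, the root of the class takes at most $C\Lambda n(\eta)$ probes.

A matching with $q$ pairs and bucket size $b=b_M\le q$ has at most $2q/b$ buckets. Its number of probes is at most
$$\frac{4q}{b}\,\nu(b,m)\le\frac{4q}b+C\Lambda q\,\frac{b\sigma^2+\tau^2/m}{\eta^2}.$$
Since $b\sigma\le\sigma+\eta$, (9) bounds the last term by $C\Lambda n(\eta)$. The definition of $b$ gives
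$$\frac qb\le1+\frac{q\sigma}\eta+q\min\big\{1,\ 40000\Lambda^2(\beta_M/\eta)^{\bar p}\big\}\le C\Lambda^2n(\eta).$$
Here we used $\beta_M\le4a_qq^{-1/p}$, (9) and Lemma 3(b). Sum over the at most $4\Lambda^2$ matchings and $\Lambda$ roots. ∎

**Lemma 5.** *For each $x\in U$, the output of Survey$(U,\eta)$ is within $900\Lambda\eta$ of $f_x-f_{x_0}$ with probability at least $3/4$.*

*Proof.* By Markov's inequality, $\Psi\le144$ with probability at least $15/16$. Fix such a design. By (2),
$$|f_x-F_{z(x)}|\le432\Lambda\eta\qquad(x\in U).$$
This settles the case $|Z|=1$.

Otherwise, consider a matching $M$ whose pairs have true differences $\Delta_1,\dots,\Delta_q$. Put $t_M=\sum_i|\Delta_i|^p/(q\beta_M^p)$. By (3), $\sum_Mt_M\le576\Lambda^2$.

The error in the estimate of $\Delta_i$ has two parts. One is observation noise. The other is the interference
$$X_i=\xi_i\sum_{l\ne i\text{ in the bucket of }i}\xi_l\Delta_l .$$

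Given the buckets, the probability that $|X_i|>\eta$ is at most the sum of $1\wedge\Delta_l^2/\eta^2$ over the other pairs in the bucket. This is trivial if one of these terms equals $1$, and is Chebyshev's inequality otherwise. Two given pairs share a bucket with probability at most $2(b_M-1)/q$. Using $1\wedge y^2\le|y|^{\bar p}$ and the power mean inequality,
$$\mathbb P(|X_i|>\eta)\le2(b_M-1)(\beta_M/\eta)^{\bar p}\,t_M^{\bar p/p}\le\frac{1+t_M}{20000\Lambda^2}.$$
A path to a root uses each matching at most once. So the probability that some interference on a given path exceeds $\eta$ is at most $(4+576)/20000<1/32$.

The noise in each estimated difference, and at the root, has variance at most $2\eta^2/(320\Lambda)$. A path involves at most $4\Lambda+1\le5\Lambda$ such terms. By Chebyshev's inequality, one of them exceeds $\eta$ in absolute value with probability at most $1/32$.

Thus each center $y$ satisfies $|\hat F_y-F_y|\le9\Lambda\eta$ with probability at least $15/16$. Apply this to $z(x)$ and $z(x_0)$. The total error is at most $882\Lambda\eta$, and the total failure probability is at most $3/16$. ∎

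### 10.1 Proof of Theorem 2

Imagine running all phases to completion and charging only the first $T$ probes. There are $J+1\le\Lambda$ phases.

Call phase $j$ *accurate* if every median $Y_x$ is within $\gamma_j$ of $f_x-f_{x_0}$. By Lemma 5 and Hoeffding's inequality, a given median fails with conditional probability at most $e^{-2\Lambda}$. So some phase is inaccurate with probability at most $N\Lambda e^{-2\Lambda}\le1/T$. This event contributes at most $2\bar a_1\le2\Phi$ to the expected regret.

Suppose all phases before $j$ were accurate. Then $U_j$ contains an optimal node. For $j\ge1$, all its nodes have gap at most $4\gamma_{j-1}=8\gamma_j$. The same bound holds for $j=0$, because $\eta_0>\bar a_1/2$.

Every probe of Survey$(U_j,\eta_j)$ is a union of disjoint groups of equal size whose centers lie in $U_j$. By (2), its gap is at most $8\gamma_j+\eta_j\Psi^{1/p}$. Also $\mathbb E\Psi^{1/p}\le9$, and the bound in Lemma 4 is deterministic. So the conditional expected regret of one survey is at most
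$$\big(T\wedge C\Lambda^4n(\eta_j)\big)(8\gamma_j+9\eta_j)\le C\Lambda^5\,\eta_j\big(T\wedge n(\eta_j)\big)\le C\Lambda^5\Phi,$$
by Lemma 3(a). There are at most $17\Lambda^2$ surveys, for a total of $C\Lambda^7\Phi$.

If all phases are accurate, the final group has expected gap at most $4\gamma_J+9\varepsilon\le C\Lambda\varepsilon$. This proves the regret bound.

Every group contains at least half the support of a bump $h$ with $\mathcal E(\eta h)\le c^p$ for some $\eta\ge\varepsilon$. So every probe averages at least $m(\varepsilon)/2$ nodes, and $C_T\le2T/m(\varepsilon)$.

The minimax statement follows from Proposition 1(i), the choice $\varepsilon=\bar a_1/T$, and $\bar a_1\le\Phi$. ∎

### 10.2 Proof of Theorem 1

The lower bound was proved in Section 8.1.

For the upper bound, take $\varepsilon=\bar a_1/T$ and modify Survey. When $k=|Z|\ge2$, probe each center itself $1+\lfloor16(\sigma^2+\tau^2)/\eta^2\rfloor$ times, and use its sample mean in place of $\hat F_x$. That mean is within $\eta$ of $f_x$ with probability at least $15/16$. By (2), Lemma 5 still holds.

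Since $a_k\ge\eta$, the number $n'$ of probes in a survey satisfies
$$\eta(T\wedge n')\le\min\big\{\bar a_kT,\ k\bar a_k+4\sqrt{kT(\sigma^2+\tau^2)}\big\}\le4\Phi_{\rm node}.$$
In the last step, probe the surviving node itself. The argument of Section 10.1 now bounds the regret of each survey by $C\Lambda\Phi_{\rm node}$. As $\bar a_1\le\Phi_{\rm node}$, the total is at most $C\Lambda^3\Phi_{\rm node}$. ∎
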